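# ON THE PRICE OF A FIXED ORTHONORMAL SYSTEM IN REGRESSION WITH ARBITRARY DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function from the Hölder ball of order $s$ on $[0,1]^d$ is estimated from $n$ observations with standard normal errors. The estimator is truncated least squares on the first $N$ functions of a system chosen without knowledge of the design distribution $\mu$. We divide its maximal expected generalization error, for the best $N$, by the minimax risk for the same $\mu$, and take the worst ratio over all $\mu$. For non-integer $s$ we prove that the smallest ratio a system can achieve is
$$\log n\cdot\exp\big(-\Theta(\sqrt{\log\log n})\big).$$
The lower bound holds for every $s>0$, every sequence of functions and every data-dependent choice of $N$. The upper bound is attained by a complete orthonormal system of polynomials, which serves any prescribed countable set of non-integer values of $s$. For integer $s$ the smallest ratio is $(\log n)^{1+o(1)}$. The trigonometric and Legendre systems, in their usual orderings, lose a power of $n$.

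2020 *Mathematics Subject Classification*: 62G08, 62C20, 41A46.

*Key words and phrases*: orthonormal system, truncated least squares, arbitrary design, minimax risk, universal approximating subspace.

## 1. Introduction

Suppose that we observe $Y_i=f(X_i)+\eta_i$, $i=1,\ldots,n$. The points $X_i$ are drawn independently from a Borel probability measure $\mu$ on $I=[0,1]^d$, called the *design*. The errors $\eta_i$ are i.i.d. standard normal and independent of the points. Nothing is assumed about $\mu$.

We write $|x|$ for the maximum norm and $B(x,\rho)$ for its closed balls. For $s>0$ put $r=\lceil s\rceil-1$. The Hölder ball $\mathcal F_s$ consists of the functions on $\mathbb R^d$ whose partial derivatives of orders $0,\ldots,r$ are bounded by $1$ and satisfy $|D^\alpha f(x)-D^\alpha f(y)|\le|x-y|^{s-r}$ when $\alpha$ has order $r$.

A *system* is a sequence $e=(e_1,e_2,\ldots)$ of Borel functions on $I$. Let $V_N=\operatorname{span}\{e_1,\ldots,e_N\}$. Let $\widehat f_N\in V_N$ minimize $\sum_i(Y_i-g(X_i))^2$, with the shortest coefficient vector if the minimizer is not unique, and put
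$$\bar f_N=(\widehat f_N\vee(-2))\wedge2 .$$
The generalization error is $\|\bar f_N-f\|_\mu^2=\int(\bar f_N-f)^2\,d\mu$.

Popiński [16] introduced truncation into his study of orthogonal series estimators in order to obtain rates without a lower bound on the design density. He pointed out that his rates fall short of Stone's rate $n^{-2s/(2s+d)}$ [20]. Theorem 11.3 of Györfi, Kohler, Krzyżak and Walk [7] gives that rate up to a logarithm for every design. Mourtada, Vaškevičius and Zhivotovskiy [15] removed the logarithm.

Stone's rate is the right benchmark for densities bounded above and below. Without such bounds the benchmark is
$$R_n(\mu)=\inf_{\widetilde f}\sup_{f\in\mathcal F_s}E\|\widetilde f-f\|_\mu^2,$$
where the estimator $\widetilde f$ may use $\mu$. This quantity ranges from order $1/n$ to Stone's rate. The question whether series estimation is optimal for arbitrary designs therefore concerns the *price*
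$$\Pi_n(e,s)=\sup_\mu\ \inf_N\ \sup_{f\in\mathcal F_s}\frac{E\|\bar f_N-f\|_\mu^2}{R_n(\mu)} .$$

Design-dependent rates are known for nearest neighbours [12], adaptive partitions [2], locally adaptive smoothers [6], and least squares over a Lipschitz ball [18]. Subspaces adapted to a given measure go back to Birman and Solomyak [3]; see also [11]. All these methods can refine their resolution where $\mu$ has its mass. A series estimator has its functions fixed in advance and can adjust only the integer $N$. We are not aware of published upper or lower bounds of logarithmic order for its price.

Put $\lambda_n(a)=\log n\cdot\exp(-a\sqrt{\log\log n})$. We prove that for non-integer $s$ and all large $n$,
$$\lambda_n(5)\le\inf_e\Pi_n(e,s)\le\lambda_n(1/20).\tag{1}$$
Thus no system is optimal within a constant factor for all designs, but one orthonormal system of polynomials is optimal within $o(\log n)$. For integer $s$ the lower bound remains valid, and we obtain the upper bound $C\log n(\log\log n)^2$. The trigonometric and Legendre systems considered in [16], in their usual orderings, have price at least $n^c$.

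The construction uses random subspaces, as in Kashin [10], and the null space method of compressed sensing [4]. Counting trees instead of arbitrary supports is an idea from [1]; Indyk and Price [9] applied it to clustered measures. Used alone, these tools give us a loss of order $\log n$. To get below it we add local constraints that act like the parity checks of a product code. The lower bound rests on a lemma about sparse linear dependences among vectors indexed by a binary tree.

Section 2 collects auxiliary results. Sections 3 and 4 contain the upper and the lower bounds. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $s$ and $d$.

## 2. Some auxiliary results

**Lemma 2.1** ([15], Theorem 1). *For every system, every design and every $f$ with $|f|\le1$,*
$$E\|\bar f_N-f\|_\mu^2\le\inf_{g\in V_N}\|g-f\|_\mu^2+32N/n .$$

The cited theorem needs only $E(Y_1^2\mid X_1)\le4$.

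Fix a smooth function $0\le\varphi\le1$ that equals $1$ on $B(0,1)$ and is supported in the interior of $B(0,2)$. For $\rho\le1$ put $\varphi_{z,\rho}(x)=c_0\rho^s\varphi((x-z)/\rho)$. For a small constant $c_0$, any finite sum of such bumps with disjoint supports and coefficients in $[0,1]$ belongs to $\mathcal F_s$. Indeed, only two of the bumps enter the Hölder condition at a given pair of points.

The next lemma describes $R_n(\mu)$. Its proof uses a local bandwidth of the kind found in [6], [18], and the greedy selection of [13].

**Lemma 2.2.** *Let*
$$D_n(\mu)=\inf_A\Big\{\int\operatorname{dist}(x,A)^{2s}\,\mu(dx)+\frac{|A|}n\Big\},$$
*where $A$ ranges over the nonempty finite subsets of $I$. Then $cD_n(\mu)\le R_n(\mu)\le CD_n(\mu)$.*

*Proof.* For the upper bound, apply Lemma 2.1 to the piecewise polynomials of degree $r$ on the Voronoi cells of $A$ and use Taylor's formula.

For the lower bound, consider balls $B(z_i,\rho_i)$, $\rho_i\le 1$, whose doubles have disjoint interiors. Scale down the corresponding bumps to have squared norms $\min\{\|\varphi_{z_i,\rho_i}\|_\mu^2,1/n\}$, and form all their sums with coefficients $0$ or $1$. The sample distributions of two sums differing in one coefficient have Kullback divergence at most $1/2$. Assouad's lemma ([21], Theorem 2.12) gives
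$$R_n(\mu)\ge c\sum_i\min\{\rho_i^{2s}\mu(B(z_i,\rho_i)),1/n\}.\tag{2}$$

For $x\in I$ let $\rho(x)$ be the least $\rho$ with $\rho^{2s}\mu(B(x,\rho))\ge1/n$. This function is $1$-Lipschitz and takes values in $[n^{-1/(2s)},1]$.

Choose $a_i$ successively to minimize $\rho$ on the compact set $\{x\in I:|x-a_l|\ge4\rho(x)\text{ for all }l<i\}$, until this set is empty. The resulting finite set $A$ satisfies $\operatorname{dist}(x,A)<4\rho(x)$ on $I$. Since $\rho(a_i)$ is nondecreasing, (2) applies to the balls $B(a_i,\rho(a_i))$ and gives $R_n(\mu)\ge c|A|/n$.

Next take a maximal disjoint family of balls $B(z_i,\rho_i/4)$ with $z_i\in I$ and $\rho_i=\rho(z_i)/10$. By the Lipschitz property, the balls $B(z_i,\rho_i)$ cover $I$, and two of them whose doubles meet have radii within a factor $3/2$. By comparing volumes we can split them into $C$ families with disjoint doubles. Moreover $\rho_i^{2s}\mu(B(z_i,\rho_i))<1/n$, and $\rho\le11\rho_i$ on $B(z_i,\rho_i)\cap I$. Hence (2) gives $R_n(\mu)\ge c\int\rho^{2s}d\mu\ge c\int\operatorname{dist}(x,A)^{2s}d\mu$. ■

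We need two facts about an $m\times p$ matrix $G$ with independent standard normal entries. First, with probability at least $1-2e^{-u^2/2}$,
$$(\sqrt m-\sqrt p-u)\|v\|_2\le\|Gv\|_2\le(\sqrt m+\sqrt p+u)\|v\|_2\quad\text{for all }v\tag{3}$$
([5], Theorem II.13). Second, if $m=2p\ge4$, the least singular value is below $\varepsilon\sqrt p$ with probability at most $(4\varepsilon)^{p+1}$ ([8], Proposition A.3).

**Lemma 2.3.** *Let $k,m,J$ be positive integers and let $\mathcal E$ have at most $2^{C_0J}$ elements. There is a linear map $\Phi:(\mathbb R^m)^{\mathcal E}\to\mathbb R^{4km}$ such that, whenever $\Phi y=0$ and $\mathcal P\subset\mathcal E$ has at most $k$ elements,*
$$\sum_{E\in\mathcal E}\|y_E\|_2\le2^{C(1+J/m)}\sum_{E\notin\mathcal P}\|y_E\|_2 .$$
*Here $C$ depends only on $C_0$.*

*Proof.* If $|\mathcal E|\le2k$, take $\Phi$ injective. Otherwise take it Gaussian and put $p=2km$. At most $2^{C_0pJ/m}$ submatrices are formed by $2k$ blocks of columns. Apply the two facts with $\varepsilon=2^{-4-C_0J/m}$ and $u=C\sqrt{p(1+J/m)}$. With positive probability, all singular values of all these submatrices are positive and within a factor $K=2^{C(1+J/m)}$ of each other.

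Split $\mathcal E\setminus\mathcal P$ into consecutive groups $\mathcal P_1,\mathcal P_2,\ldots$ of $k$ elements (the last may be smaller), in order of decreasing $\|y_E\|_2$. If $\Phi y=0$, then
$$\|y_{\mathcal P\cup\mathcal P_1}\|_2\le K\sum_{i\ge2}\|y_{\mathcal P_i}\|_2\le Kk^{-1/2}\sum_{E\notin\mathcal P}\|y_E\|_2 .$$
The Cauchy–Schwarz inequality on $\mathcal P$ finishes the proof. ■

Fix a compactly supported orthonormal wavelet basis of class $C^{\lfloor s\rfloor+1}$, with scaling function $\psi^0$ and wavelets $\psi^\iota$, $0<\iota<2^d$. A dyadic cube $Q=2^{-j}(\kappa+[0,1)^d)$, $\kappa\in\mathbb Z^d$, has *level* $j\ge0$ and side $\ell(Q)=2^{-j}$. Put
$$\psi_{Q,\iota}(x)=2^{-js}\psi^\iota(2^jx-\kappa),$$
except that $\psi_{Q,0}=0$ when $j>0$. Choose $\omega$ so that $\psi_{Q,\iota}$ is supported within distance $\omega\ell(Q)$ of $Q$.

Every $f\in\mathcal F_s$ has an expansion $\sum\theta_{Q,\iota}\psi_{Q,\iota}$ with $|\theta_{Q,\iota}|\le C$. For non-integer $s$, conversely, every such series with $|\theta_{Q,\iota}|\le1$ belongs to $C\mathcal F_s$ ([14], Chapter 6).

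**Lemma 2.4.** *Let $s$ be non-integer and let $A\subset I$ be finite and nonempty. There is a set $S$ of at most $C|A|$ pairs $(Q,\iota)$ such that for every $f\in\mathcal F_s$ there are $|\theta_{Q,\iota}|\le C$ with*
$$\Big|f(x)-\sum_S\theta_{Q,\iota}\psi_{Q,\iota}(x)\Big|\le C\operatorname{dist}(x,A)^s,\qquad x\in I .$$

*Proof.* Order $A$ so that each $a_i$ is a point farthest from its predecessors. Let $\rho_i$ be its distance from them, with $\rho_1=1$. For a large integer $u$, let $S$ consist of the pairs for which, for some $i$, the level $j$ satisfies $2^{-u}\le2^j\rho_i\le2^u$ and the support meets $B(a_i,5\rho_i)$. Then $|S|\le C(u)|A|$. Let $F$ be the part of the expansion of $f$ outside $S$, and let $F_j$ be its part of level $j$.

Take distinct $a,a'\in A$ and put $\delta=|a-a'|$. The points $a_i$ with $\rho_i\ge\delta/4$ form a $\delta/4$-net of $A$. The net points nearest to $a$ and to $a'$ are distinct. The later of them, $a_i$, has $\delta/4\le\rho_i\le3\delta/2$, and $B(a_i,5\rho_i)$ contains $a$ and $a'$. So $F_j$ vanishes near $a$ and $a'$ whenever $2^{2-u}\le2^j\delta\le2^{u-2}$.

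The derivatives of $F_j$ of order $l\le r+1$ are bounded by $C2^{j(l-s)}$. Let $\alpha$ have order $l\le r$. The Taylor polynomial of $D^\alpha F_j$ at $a$ of degree $r-l$ then differs from $D^\alpha F_j$ at $a'$ by at most
$$C\delta^{s-l}\min\{(2^j\delta)^{r+1-s},(2^j\delta)^{r-s}\}.$$
Put $\vartheta=\min\{s-r,r+1-s\}>0$. Summing over the remaining $j$, the corresponding error for $F$ is at most $C2^{-\vartheta u}\delta^{s-l}$. Also $|D^\alpha F|\le C2^{-\vartheta u}$ on $A$, since $F_j$ vanishes near $I$ for $j\le u$.

Whitney's extension theorem, whose constant does not depend on the set ([19], Chapter VI, Theorem 4), now gives $f_1\in C2^{-\vartheta u}\mathcal F_s$ with the same derivatives of orders $0,\ldots,r$ as $F$ on $A$. Fix $u$ so that $f_1\in\frac12\mathcal F_s$. Since $F\in C\mathcal F_s$, Taylor's formula gives $|F-f_1|\le C\operatorname{dist}(\cdot,A)^s$. Repeat the argument with $f_1$ in place of $f$, and so on, and sum the geometric series. ■

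## 3. A system of nearly smallest price

The main step is an approximation theorem. It provides one linear space whose accuracy increases near any $k$ points, wherever they are placed.

**Theorem 3.1.** *Let $k\ge1$ and $J\ge J_0(s,d)$ be integers. For non-integer $s$ put*
$$t=\lfloor\tfrac1{13}\sqrt{\log_2J}\rfloor,\qquad L=2^t,\qquad D=L^4 .$$
*For integer $s$ put $L=1$ and $D=\sqrt J$. There is a space $W$ of algebraic polynomials, with $\dim W\le CkJ/L$, that has the following property. For every $A\subset I$ with $1\le|A|\le k$ and every $f\in\mathcal F_s$, some $g\in W$ satisfies*
$$|f(x)-g(x)|\le CD\,(\operatorname{dist}(x,A)+2^{-J})^s,\qquad x\in I.\tag{4}$$

*Proof.* It suffices to find such a space of continuous functions. Indeed, (4) implies $\|g\|_\infty\le CD$. The Weierstrass theorem, applied to a basis, gives a linear map into the polynomials that moves each $g\in W$ by at most $2^{-Js}\|g\|_\infty$. Until the last step we assume that $s$ is non-integer.

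*Step 1: the space.* Let $\mathcal Q$ be the set of dyadic cubes of levels $0,\ldots,J$ with $\operatorname{dist}(Q,I)\le\omega\ell(Q)$. Call a subset of $\mathcal Q$ a *forest* if it contains the parent of each of its cubes of positive level. A forest is determined by its cubes of level $0$ and by the list of children of each of its cubes. So there are at most $e^{Cp}$ forests with $p$ cubes.

We impose two groups of linear constraints on vectors $w\in\mathbb R^{\mathcal Q}$.

The *global constraint* is $Gw=0$. Here $G$ has $m=\lceil K_0kJ/L\rceil$ rows, with a constant $K_0$ fixed in Step 4. By (3) and a union bound we can choose $G$ so that
$$(\sqrt m-C\sqrt p)\|v\|_2\le\|Gv\|_2\le(\sqrt m+C\sqrt p)\|v\|_2\tag{5}$$
for every $p$ and every $v$ supported on a forest with $p$ cubes.

For the *local constraints* put
$$\Lambda_i=\lceil J^{2/3}\rceil L^{12i},\qquad i=0,\ldots,4t .$$
Since $2/3+49/169<1$, we have $L\Lambda_{4t}\le J$ for large $J$. The $b$th *$i$-block*, $b\ge0$, consists of the levels in $[b\Lambda_i,(b+1)\Lambda_i)$. An *$i$-cell* of this block consists of all cubes of $\mathcal Q$ that have their level in the block and lie in a given cube of level $\max\{b-1,0\}\Lambda_i$. We call that cube the *root* of the cell. The $i$-cells partition $\mathcal Q$, and every $(i-1)$-cell is contained in an $i$-cell.

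For $i\ge1$, the *$i$-label* of the cube $2^{-j}(\kappa+[0,1)^d)$ is $(j,\ \kappa\bmod2^{2\Lambda_{i-1}})$. Distinct cubes of one $(i-1)$-cell have distinct $i$-labels, because they lie fewer than $2\Lambda_{i-1}$ levels below the root. There are at most $2^{C\Lambda_{i-1}}$ labels. Using random signs and Hoeffding's inequality, assign to them unit vectors in dimension
$$m_i=\lceil CL^{10}\Lambda_{i-1}\rceil$$
whose pairwise inner products have modulus at most $L^{-5}$. Let $\xi_Q^i$ be the vector assigned to the $i$-label of $Q$. For an $i$-cell $E$ put
$$y_E=\sum_{Q\in E}w_Q\xi^i_Q .$$

Say that $Q$ is *near* a point $a$ if $\operatorname{dist}(a,Q)\le(\omega+1)\ell(Q)$. Let the integer $C_1$ bound the number of cubes of one level near one point. For every $i\ge1$ and every $i$-block we require $\Phi y=0$, where $y$ lists the vectors $y_E$ of the cells of the block, and $\Phi$ is given by Lemma 2.3 with parameters $C_1k$ and $m_i$.

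The total number of scalar constraints is at most
$$m+\sum_{i=1}^{4t}C\frac J{\Lambda_i}km_i\le m+CtkJL^{-2}\le CkJ/L .$$
Write them as $\sum_Q\Gamma_{lQ}w_Q=0$. Let $W$ be spanned by the functions $\sum_Q\Gamma_{lQ}\psi_{Q,\iota}$, for all $l$ and $\iota$.

*Step 2: duality.* Fix $A$ and put $h(x)=\operatorname{dist}(x,A)+2^{-J}$. Let $\nu$ be a finite signed measure on $I$ that annihilates $W$ and satisfies $\int h^sd|\nu|\le1$. By the Hahn–Banach and Riesz theorems it suffices to show that
$$\|\nu\|_*:=\sup_{f\in\mathcal F_s}\int f\,d\nu\le CD .$$

Fix $\iota$ and put $w_Q=\int\psi_{Q,\iota}\,d\nu$. This vector satisfies all the constraints. Let $T$ be the forest of cubes of $\mathcal Q$ near some point of $A$. It contains all cubes of $\mathcal Q$ of level $0$, and it has at most $C_1k$ cubes on each level.

If $Q\subset P$ and $P\in\mathcal Q\setminus T$, then $h\ge\ell(P)$ on the support of $\psi_{Q,\iota}$. For $u\ge0$ let $O_u$ be the set of cubes of $\mathcal Q$ contained in a cube of $\mathcal Q\setminus T$ at least $u$ levels above them. In particular $O_0=\mathcal Q\setminus T$. Then
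$$\sum_{Q\in O_u}|w_Q|\le C\int\sum_{j:\,2^{u-j}\le h(x)}2^{-js}\,|\nu|(dx)\le C2^{-su}.\tag{6}$$

An $i$-cell whose root is outside $T$ is contained in $O_{\Lambda_i}$. In each block at most $C_1k$ cells have their root in $T$. Also $J/m_i\le J^{1/3}$. By Lemma 2.3 and (6), the sum of $\|y_E\|_2$ over the cells of one block is at most $2^{CJ^{1/3}-sJ^{2/3}}$. Hence, for large $J$,
$$\sum_{i=1}^{4t}\ \sum_{i\text{-cells }E}\|y_E\|_2\le1.\tag{7}$$

*Step 3: the local constraints.* Call a $4t$-cell *light* if it has at most $C_1L$ cubes of $T$ on each level. For a light cell $E$ put
$$M(E)=\sum_{Q\in E}|w_Q|,\qquad\varepsilon(E)=\sum_{Q\in E\setminus T}|w_Q|+\sum_{i\ge1}\ \sum_{i\text{-cells }E'\subset E}\|y_{E'}\|_2 .$$
By (6) and (7), $\sum_E\varepsilon(E)\le C$.

Fix $Q_0\in E\cap T$, of level $j$. Let $E_0\subset\cdots\subset E_{4t}=E$ be the cells containing it. Let $x_i$ be the sum of $|w_Q|$ over the cubes of level $j$ in $E_i\cap T$. For a cube $Q$ counted in $x_{i-1}$, take the inner product of $y_{E_i}$ with $\xi_Q^i$. This gives
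$$|w_Q|\le\sum_{Q'}|w_{Q'}|+L^{-5}M(E)+\|y_{E_i}\|_2,$$
where $Q'$ runs over the other cubes of $E_i$ with the same $i$-label as $Q$. These cubes have level $j$ and lie outside $E_{i-1}$. Different cubes $Q$ give disjoint sets of cubes $Q'$. Summing over the at most $C_1L$ cubes $Q$, we get
$$x_{i-1}\le(x_i-x_{i-1})+C\big(L^{-4}M(E)+L\varepsilon(E)\big).$$
Thus the sum doubles at each step, up to the error term. Since $x_{4t}\le M(E)$ and $2^{-4t}=L^{-4}$, it follows that $|w_{Q_0}|\le x_0\le C(L^{-4}M(E)+L\varepsilon(E))$. Writing $z(E)=\max_{Q\in E\cap T}|w_Q|$, with $\max\emptyset=0$, we obtain
$$\sum_{E\text{ light}}z(E)\le C(L^{-4}\|w\|_1+L).\tag{8}$$

We now show that the cubes of $T$ in the other $4t$-cells lie in a forest $T^*$ with $|T^*|\le CkJ/L$. For $a\in A$ let $j(a)$ be the largest $j\in\{1,\ldots,J\}$ with $|A\cap B(a,2^{-j})|>L$, or $0$ if there is none. Let $T^*$ consist of the cubes of $T$ that are near some $a\in A$ and have level at most $j(a)+3\Lambda_{4t}$.

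If such a cube $Q$ has level in $[1,j(a)]$, then more than $L$ points of $A$ lie within $(\omega+2)\ell(Q)$ of it. There are at most $Ck/L$ cubes of this kind on each level. The remaining cubes of $T^*$ number at most $Ck\Lambda_{4t}\le CkJ/L$. This proves the bound on $|T^*|$.

Suppose that $Q\in T\setminus T^*$ is near $a$. The root $P$ of its $4t$-cell has level greater than $j(a)+\Lambda_{4t}$. If a cube of this cell is near $a'\in A$, then
$$|a-a'|\le(2\omega+3)\ell(P)\le2^{-j(a)-1}.$$
There are at most $L$ such points $a'$, so the cell is light, as required.

*Step 4: the global constraint.* Put $k'=\lfloor k/L\rfloor$. Let $U$ be the smallest forest containing the following sets, where we take all the cells or cubes if there are fewer than $k'$:

- the forest $T^*$;
- the sets $E\cap T$ for the $k'$ light cells with the largest $z(E)$;
- the $k'$ cubes outside $T$ with the largest $|w_Q|$.

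Each light cell contributes at most $J+CL\Lambda_{4t}\le CJ$ cubes, ancestors included. Hence $|U|\le CkJ/L$. Choose $K_0$ so that the lower constant in (5) is at least $\sqrt m/2$ for forests of this size.

Write $w=w_U+w'+w''$, with the three parts supported on $U$, on $T\setminus U$ and outside $T\cup U$. Since $k'+1>k/L$, (8) and (6) give
$$\|w'\|_2^2\le\|w'\|_\infty\|w\|_1\le\frac{CL}k(L^{-4}\|w\|_1+L)\|w\|_1,$$
$$\|w''\|_1\le C,\qquad\|w''\|_\infty\le CL/k .$$
Split $w''$ into groups of $k$ coordinates in order of decreasing modulus. The Euclidean norms of the groups sum to at most $\|w''\|_2+k^{-1/2}\|w''\|_1\le C\sqrt{L/k}$. Each group, and also $w'$, is supported on a forest with at most $CkJ$ cubes. Therefore $Gw=0$ and (5) imply
$$\|w\|_2\le C\sqrt L\,\big(\|w'\|_2+\sqrt{L/k}\big)\le Ck^{-1/2}\big(L^{-1}\|w\|_1+L^4\big).\tag{9}$$

*Step 5: conclusion.* Series with coefficients $\pm1$ belong to $C\mathcal F_s$, so $\|w\|_1\le C\|\nu\|_*$. Integrate the inequality of Lemma 2.4 against $|\nu|$. The terms of level greater than $J$ contribute at most $C2^{-Js}|\nu|(I)\le C$. To the remaining terms, at most $Ck$ in number, apply the Cauchy–Schwarz inequality and (9), for each $\iota$. We obtain
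$$\|\nu\|_*\le CL^{-1}\|\nu\|_*+CL^4 .$$
For large $J$ this gives $\|\nu\|_*\le CL^4$.

For integer $s$ impose only the global constraint, with $L=1$. Inequality (6) is unchanged. In Step 4 let $U$ be generated by $T$ and the $k$ largest coordinates outside $T$. Then $w'=0$ and $\|w\|_2\le Ck^{-1/2}$. Hence $\|w\|_1\le C+|T|^{1/2}\|w\|_2\le C\sqrt J$. The wavelet expansion of $f$ now gives $\|\nu\|_*\le C\sqrt J$. ■

**Theorem 3.2.** *Let $\mathcal S\subset(0,\infty)$ be countable. There is a complete orthonormal system $e$ in $L^2(I)$, consisting of algebraic polynomials, such that for every $s\in\mathcal S$ and all $n\ge n_0$,*
$$\Pi_n(e,s)\le\begin{cases}\lambda_n(1/20)&\text{if $s$ is not an integer},\\ C\log n\,(\log\log n)^2&\text{if $s$ is an integer}.\end{cases}$$
*Here $n_0$ and $C$ depend only on $e$, $s$ and $d$.*

*Proof.* Write $\mathcal S=\{s_1,s_2,\ldots\}$. Take the spaces of Theorem 3.1 for $s=s_i$, $k=2^a$ and $J=2^b\ge J_0(s_i,d)$. Write their dimension bounds as $d_{ib}2^a$. Choose a basis of each space and give each of its elements the cost $i^2b^2d_{ib}2^a$. Give the monomials the costs $1,2,3,\ldots$ The number of functions of cost at most $M$ is at most
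$$M+\sum_{i,b\ge1}\frac{2M}{i^2b^2}\le7M .$$
List the functions by increasing cost and apply the Gram–Schmidt process, omitting dependent functions. The resulting system is complete. Each space of Theorem 3.1 used here lies in some $V_N$ with $N\le CkJ(\log J)^2/L$, where $C$ now also depends on $i$.

Given $\mu$ and $n$, take $A$ attaining $D_n(\mu)$ within a factor $2$. Let $k$ and $J$ be the least powers of two with $k\ge|A|$ and $2^{-2sJ}\le1/n$. By Lemma 2.1, (4) and Lemma 2.2,
$$\sup_{f\in\mathcal F_s}E\|\bar f_N-f\|_\mu^2\le C\Big(D^2+\frac{J(\log J)^2}L\Big)R_n(\mu).\tag{10}$$
Here $J\asymp\log n$, which settles the integer case. For non-integer $s$ we have $D^2=J^{o(1)}$ and $L\ge\frac12\exp(\frac1{13}\sqrt{\log2\cdot\log J})$. It remains to note that $\sqrt{\log2}/13>1/20$. ■

The bound (10) also holds when the errors merely have mean zero and variance at most $1$, with $R_n(\mu)$ still denoting the Gaussian minimax risk. In the Gaussian model, the number of terms can be chosen without knowing $\mu$ or $s$.

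**Corollary 3.1.** *For the system of Theorem 3.2, compute $\bar f_N$ from the first $\lfloor n/2\rfloor$ observations, for all powers of two $N\le n$. Select the estimator with the smallest squared error on the other observations. For every $s\in\mathcal S$ and all large $n$, uniformly in $\mu$, the ratio of its maximal risk over $\mathcal F_s$ to $R_n(\mu)$ satisfies the bound of Theorem 3.2 up to a constant factor.*

*Proof.* Condition on the first part of the sample. Put $\Delta_N=\bar f_N-f$ and $v_N=\|\Delta_N\|_\mu^2$. Let $\widehat v_N$ be the average of $\zeta=\Delta_N(X)^2-2\eta\Delta_N(X)$ over the other $n'$ observations. The selected index minimizes $\widehat v_N$.

Since $|\Delta_N|\le3$, we have $E\zeta^2e^{|\zeta|}\le Cv_N$. Hence $Ee^{\theta(\zeta-v_N)}\le e^{C\theta^2v_N}$ for $|\theta|\le1$. For a small fixed $\theta>0$ this gives
$$E\exp\{\theta n'(|\widehat v_N-v_N|-v_N/2)\}\le2 .$$
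Thus $E\max_N(|\widehat v_N-v_N|-v_N/2)\le Cn^{-1}\log\log n$. The conditional risk of the selected estimator is therefore at most $3\min_Nv_N+Cn^{-1}\log\log n$.

Rounding $N$ up to a power of two at most doubles the bound of Lemma 2.1. If the rounded value exceeds $n$, the trivial bound $v_N\le9$ suffices. Now use (10), together with $R_{\lfloor n/2\rfloor}\le CR_n$ and $R_n\ge c/n$, both of which follow from Lemma 2.2. ■

## 4. Lower bounds for the price

The first lemma reduces the problem to linear algebra.

**Lemma 4.1.** *Let $f\in\mathcal F_s$, let $m\ge1$ be an integer, and let $Z$ be a finite set of atoms of $\mu$, with masses $p_z$, such that*
$$\mu(I\setminus Z)\le\frac1{4n},\qquad\sum_{z\in Z}\frac1{np_z}\le\frac1{2m}.$$
*Suppose that for each $N$ either the restriction of $V_N$ to $Z$ has dimension at least $m$, or*
$$\sum_{z\in Z}p_z(f(z)-g(z))^2\ge m/n\quad\text{for all }g\in V_N.\tag{11}$$
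*Then $E\inf_N\|\bar f_N-f\|_\mu^2\ge cm/n$.*

*Proof.* We have $|\bar f_N-f|\ge\min\{1,|\widehat f_N-f|\}$ and $p_z\ge m/n$. Hence
$$\|\bar f_N-f\|_\mu^2\ge\min\Big\{\frac mn,\ \sum_zp_z(\widehat f_N(z)-f(z))^2\Big\}.$$
This settles the values of $N$ satisfying (11).

By Chebyshev's inequality, with probability at least $1/4$ all $X_i$ lie in $Z$ and each $z\in Z$ occurs between $1$ and $2np_z$ times. Condition on such a sample. Let $P_N$ be the orthogonal projection of $\mathbb R^n$ onto the vectors of sample values of $V_N$. Let $N_1$ be the first index for which the dimension on $Z$ is at least $m$, if there is one. For every $N\ge N_1$,
$$2n\sum_zp_z(\widehat f_N-f)^2(z)\ge\sum_i(\widehat f_N-f)^2(X_i)\ge\|P_N\eta\|_2^2\ge\|P_{N_1}\eta\|_2^2 .$$
The last variable is chi-square with at least $m$ degrees of freedom. It exceeds $m$ with probability bounded away from zero. ■

For an integer $t\ge3$ put
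$$M=2^{t^2},\qquad m=\lfloor M/(5t^2)\rfloor,\qquad H=M(1+4t^32^t).\tag{12}$$
A *branch* of a rooted tree is a path from the root to a leaf.

**Lemma 4.2.** *Let vectors $u_v$ in a real linear space be indexed by the nodes of the complete binary tree with $H$ levels. Suppose that the vectors on each branch span a space of dimension at most $m$. Then there are a set $S$ of $2^t$ nodes, a choice of signs, and coefficients $w_v$ supported on fewer than $2^{t+1}$ branches, such that*
$$\sum_{v\in S}\pm u_v=\sum_vw_vu_v,\qquad\|w\|_2\le2^{t+1}M^{-2}.$$

*Proof.* Put $\varepsilon=M^{-2}$. Call a vector *negligible* if it equals $\sum w_vu_v$ with $w$ supported on one branch and $\|w\|_2\le\varepsilon$. A *chain* is a sequence of nodes, each a proper descendant of the preceding one. Call a chain $v_1,\ldots,v_q$ *free* if no $u_{v_i}$ is the sum of a negligible vector and a combination of $u_{v_1},\ldots,u_{v_{i-1}}$ with coefficients in $[-1,1]$.

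We first show that free chains have fewer than $M$ nodes. This is the determinant argument used to bound the eluder dimension in [17]. Take a branch $\beta$ containing a nonempty free chain and fix Euclidean coordinates on the span of its vectors. Put
$$G_i=\varepsilon^2\sum_{v\in\beta}u_vu_v^T+\sum_{l\le i}u_{v_l}u_{v_l}^T .$$
Suppose that $u_{v_i}^TG_{i-1}^{-1}u_{v_i}\le1$. Then $u_{v_i}$ is a combination of the vectors $\varepsilon u_v$ ($v\in\beta$) and $u_{v_l}$ ($l<i$) with a coefficient vector of length at most $1$. This contradicts freeness. Hence $\det G_i>2\det G_{i-1}$. On the other hand, $G_q\preceq(1+\varepsilon^{-2})G_0$. Therefore $q\le m\log_2(1+M^4)<M$.

Now put
$$b=2^t,\qquad l_i=4t^2b^i,\qquad H_0=1,\qquad H_i=b(l_i+H_{i-1}).$$
Then $b^t=M$ and $H_t=H$. We prove the following claim by induction on $i=0,\ldots,t$.

*Let $F$ be a free chain, possibly empty. Let $\tau$ be a complete subtree with $H_i$ levels whose nodes are proper descendants of all nodes of $F$. Suppose that $F$ cannot be extended to a free chain by $b^i$ nodes of $\tau$. Then some signed sum of the vectors at $2^i$ distinct nodes of $\tau$ equals $\sum_{v\in F}\alpha_vu_v$, with $|\alpha_v|\le2^i$, plus at most $2^{i+1}-1$ negligible vectors.*

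For $i=0$ this is the definition of freeness. For $i\ge1$, divide $\tau$ into $b$ layers of $l_i+H_{i-1}$ levels. Start with the subtree forming the first layer. If the current chain can be freely extended by $b^{i-1}$ nodes of the current subtree, extend it and pass to a subtree of the next layer below its last node.

By assumption, this cannot succeed in all $b$ layers. We thus reach a free chain $F\cup F'$, with $|F'|<b^i$, and a subtree $\sigma$ below it in which no free extension by $b^{i-1}$ nodes exists.

The last $H_{i-1}$ levels of $\sigma$ form $2^{l_i}$ disjoint complete subtrees. Apply the induction hypothesis to each of them, with the chain $F\cup F'$. The coefficient vectors on $F'$ lie in a cube of side $2^t$. Divide it into cubes of side $\varepsilon/M$. Their number is
$$(2^tM^3)^{|F'|}\le2^{4t^2|F'|}<2^{l_i}.$$
So two of the coefficient vectors are at Euclidean distance at most $\varepsilon$. Subtract the two corresponding identities. The terms on $F'$ form one more negligible vector, which gives at most $2(2^i-1)+1$ in all. The claim follows.

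The lemma is the case $i=t$, $F=\emptyset$. ■

**Theorem 4.1.** *Let $s>0$ and let $e$ be any system. For every $n\ge n_0(s,d)$ there are a finitely supported design $\mu$ and a function $f\in\mathcal F_s$ such that*
$$E\inf_N\|\bar f_N-f\|_\mu^2\ge\lambda_n(5)R_n(\mu).\tag{13}$$
*In particular, $\Pi_n(e,s)\ge\lambda_n(5)$. There is also a single discrete design for which (13) holds for infinitely many $n$, with $f$ depending on $n$.*

*Proof.* Let $t$ be the largest integer for which $H$ in (12) satisfies $3^{4sH}\le\sqrt n$. For large $n$,
$$c2^{-4t}\log n\le M\le H\le C\log n,\qquad H\le M^2.\tag{14}$$

Identify $[0,1]$ with an edge of $I$ starting at the origin. Carry out the Cantor middle-thirds construction in $[3^{-H},2\cdot3^{-H}]$. The intervals of its first $H$ generations form a binary tree. Let $\ell_v$ and $y_v$ be the length and the midpoint of the interval $v$. Then $3^{-2H}\le\ell_v\le3^{-H}$, and $y_v$ is at distance at least $\ell_v/6$ from all other midpoints.

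Let $N_0$ be the largest $N$ for which the restriction of $V_N$ to the midpoints of each branch has dimension at most $m$. Choose a branch $\beta$ on which $V_{N_0+1}$ has dimension greater than $m$. If there is no largest $N$, choose $\beta$ arbitrarily, and take $N_0$ so large that the restriction of $V_N$ to the set of all midpoints is the same for all $N\ge N_0$.

Apply Lemma 4.2 to the functionals $u_v(g)=\ell_v^{-s}g(y_v)$ on $V_{N_0}$. It gives a relation
$$\sum_v\theta_v\ell_v^{-s}g(y_v)=0\qquad(g\in V_{N_0}),\tag{15}$$
where $1/2\le|\theta_v|\le2$ on $S$ and $(\sum_{v\notin S}\theta_v^2)^{1/2}\le2^{t+1}M^{-2}$.

Take at most $2^{t+2}$ branches, including $\beta$, that cover the support of $\theta$. Let $\nu_n$ be the measure on their midpoints with masses
$$p_v=n^{-1/4}\quad(v\in S),\qquad p_v=\frac{\ell_v^{-2s}}{nH}\quad(v\notin S).$$
Since $\ell_v^{-2s}\le\sqrt n$, its total mass is at most $n^{-1/5}$ for large $n$. Complete it to a design $\mu$ by an atom at the origin.

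Let $A$ consist of the origin and the midpoints belonging to $S$ and to the leaves of the chosen branches. On these branches $\operatorname{dist}(y_v,A)\le\ell_v$. Lemma 2.2 therefore gives
$$R_n(\mu)\le C2^t/n.\tag{16}$$

We check the hypotheses of Lemma 4.1, with $Z$ the support of $\mu$. First,
$$\sum_z\frac1{np_z}\le2^{t+2}H^23^{-2sH}+2^tn^{-3/4}+\frac2n=o(1/m).$$
If $N>N_0$, then either the dimension of $V_N$ on $Z$ exceeds $m$, or $V_N$ and $V_{N_0}$ have the same restriction to $Z$. So it remains to verify (11) for $V_{N_0}$.

Fix $v_0\in S$ and let $f=\varphi_{y_{v_0},\ell_{v_0}/12}$. This function vanishes at the other midpoints. For $g\in V_{N_0}$ put $a_v=\ell_v^{-s}(f-g)(y_v)$, where $v$ runs over the chosen branches. By (15),
$$\Big|\sum_v\theta_va_v\Big|\ge c_012^{-s}/2 .$$
If the sum in (11) were less than $m/n$, we would have $\sum_{v\notin S}a_v^2\le mH\le M^3$, and $a_v^2\le Mn^{-1/4}$ for $v\in S$. Consequently,
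$$\Big|\sum_v\theta_va_v\Big|\le2^{t+1}M^{-1/2}+2^{t+1}M^{1/2}n^{-1/8}\to0,$$
a contradiction for large $n$.

By Lemma 4.1, (16) and (14), the left side of (13) divided by $R_n(\mu)$ is at least
$$cm2^{-t}\ge ct^{-2}2^{-5t}\log n .$$
Since $t^2\le\log_2\log n+C$ and $5\sqrt{\log2}<5$, this proves (13).

For the last assertion take $\sum_j\nu_{n_j}$ and complete it by an atom at the origin. Let $n_j$ increase so fast that the supports are disjoint and the sum has mass at most $1/2$. Require also that, at sample size $n_j$ with its parameters $t$ and $m$:

- the later measures have total mass at most $1/(4n_j)$;
- the earlier measures have at most $2^t$ atoms, and these satisfy $\sum1/(n_jp_z)\le1/(4m)$.

Add the earlier atoms to $Z$ and to $A$. Then (16) and the hypotheses of Lemma 4.1 remain valid at each $n_j$. ■

Theorems 3.2 and 4.1 together prove (1).

**Remark 4.1.** Suppose, as in [16], that the $e_k$ are linearly independent and analytic inside $I$. Suppose also that they are continuous on $I$ and that $N\le n$ is non-random. Then, for each large $n$, the lower bound $\lambda_n(5)$ is attained by a design with a density.

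To see this, use $N_0=m$ in the proof. Spread each atom of $\nu_n$ uniformly over a cube of side $\delta$ in $I$ containing it. Spread the remaining mass over a cube $I_0\subset I$ of side $n^{-1/(2s)}$ on which $f=0$. For small $\delta$, (16) persists.

Nonzero elements of $V_m$ vanish only on null sets. Hence the set of $g\in V_m$ for which $\min\{1,g^2\}$ has mean at most $1/2$ on $I_0$ is bounded, and so equicontinuous. It follows that, for small $\delta$, all $g\in V_m$ satisfy $\int\min\{1,(f-g)^2\}d\mu\ge m/(2n)$. This handles $N\le m$.

For $m<N\le n$, draw a further point $X_{n+1}$. Given all the points, $\widehat f_N(X_{n+1})$ is normal. Its variance is at least the last diagonal entry of the projection matrix for the $n+1$ points. That matrix has rank $N$ almost surely, so the entry has mean $N/(n+1)$. A normal variable $\xi$ satisfies $E\min\{1,\xi^2\}\ge c\min\{1,\operatorname{Var}\xi\}$. Hence the risk is at least $cm/n$.

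We finally turn to the classical systems. Order the Legendre polynomials on $[0,1]$ by degree, and the trigonometric functions as $1,\cos2\pi x,\sin2\pi x,\ldots$ Call an ordering of their tensor products *usual* if lowering any one index gives an earlier function.

**Theorem 4.2.** *Let $s>0$ and let $e$ be the trigonometric or the Legendre system in a usual ordering. Then $\Pi_n(e,s)\ge n^c$ for all large $n$.*

*Proof.* On an edge of $I$ starting at the origin, use the coordinate $u=x$ in the Legendre case and $u=\tan\pi x$ in the trigonometric case. Put $q=\lfloor s\rfloor+1$ and $a=1+2/s$. Choose $b$ with $b(q-s)>q(a+1)$, and set
$$K=\lfloor n^{1/(2sb+4)}\rfloor,\quad\ell=K^{-a},\quad\delta=K^{-b},\quad m=\lfloor\sqrt K/4\rfloor .$$
Give mass $K^2/n$ to each grid point $u=i\ell/K$, $1\le i\le K$. Divide the remaining mass equally among the points $u=0,\delta,\ldots,q\delta$. Taking these last points as $A$ shows that $R_n(\mu)\le C/n$. The conditions on the masses in Lemma 4.1 hold for large $n$. Let $f=\varphi_{0,\delta/10}$, which vanishes at all atoms except the origin.

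Suppose that $V_N$ has dimension less than $m$ on the atoms. Its restriction to the edge is spanned by an initial segment of the univariate system. So each $g\in V_N$ has there the form $p(u)(1+u^2)^{-l}$, with $\deg p\le m$ and $0\le l\le m$. On $[0,\ell]$ we have $1\le(1+u^2)^l\le3$.

Suppose that $g$ violates (11). Then $|p|\le3$ on the grid. Since $\delta^{2s}\ge K^4/n$, we also have $g-f=o(\delta^s)$ at $0,\delta,\ldots,q\delta$. The $q$th difference of $p$ at $0$ with step $\delta$ thus has modulus at least $c\delta^s$.

On the other hand, Markov's inequality on $[0,\ell]$ gives $\|p'\|_\infty\le2m^2\ell^{-1}\|p\|_\infty\le K(8\ell)^{-1}\|p\|_\infty$. With the bound on the grid, this yields $\|p\|_\infty\le4$ and then $\|p^{(q)}\|_\infty\le4(K/\ell)^q$. The same difference is therefore at most $4(\delta K/\ell)^q=o(\delta^s)$, a contradiction.

Lemma 4.1 now gives $\Pi_n(e,s)\ge cm$, and $m$ grows as a power of $n$. ■

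## 5. Conclusions

For Hölder classes, truncated series estimation can be nearly optimal for every design at once, provided the system is suitably chosen. The classical systems lose a power of $n$. For non-integer smoothness the best system loses $\log n\cdot\exp(-\Theta(\sqrt{\log\log n}))$, and no rule for selecting the number of terms can remove this loss.

The system of Theorem 3.2 is obtained by a probabilistic argument and is not constructed as a tensor product. We give no bound on the degrees of its polynomials, and the results are asymptotic. An explicit system suitable for computation remains to be found.

Three further questions are left open. We have not determined the constant in the exponent in (1). For integer $s$ we have determined the smallest price only as $(\log n)^{1+o(1)}$, because the proof of Lemma 2.4 requires a non-integer exponent. Finally, we do not know whether one system can have price $(\log n)^{1+o(1)}$ for all real $s>0$ rather than for a prescribed countable set.

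## References

[1] R. G. Baraniuk, V. Cevher, M. F. Duarte and C. Hegde, *Model-based compressive sensing*, IEEE Trans. Inform. Theory 56 (2010), 1982–2001.

[2] P. Binev, A. Cohen, W. Dahmen, R. DeVore and V. Temlyakov, *Universal algorithms for learning theory. Part I: Piecewise constant functions*, J. Mach. Learn. Res. 6 (2005), 1297–1321.

[3] M. Sh. Birman and M. Z. Solomyak, *Piecewise polynomial approximations of functions of the classes $W_p^\alpha$*, Mat. Sb. 73 (1967), 331–355.

[4] A. Cohen, W. Dahmen and R. DeVore, *Compressed sensing and best $k$-term approximation*, J. Amer. Math. Soc. 22 (2009), 211–231.

[5] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, 317–366.

[6] S. Gaïffas, *Uniform estimation of a signal based on inhomogeneous data*, arXiv:math/0610113.

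[7] L. Györfi, M. Kohler, A. Krzyżak and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, Springer, 2002.

[8] N. Halko, P. G. Martinsson and J. A. Tropp, *Finding structure with randomness*, SIAM Rev. 53 (2011), 217–288.

[9] P. Indyk and E. Price, *K-median clustering, model-based compressive sensing, and sparse recovery for earth mover distance*, in: Proc. 43rd ACM Symposium on Theory of Computing, 2011.

[10] B. S. Kashin, *Diameters of some finite-dimensional sets and classes of smooth functions*, Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977), 334–351.

[11] M. Kesseböhmer and L. Wiegmann, *Approximation order of Kolmogorov, Gel'fand, and linear widths for Sobolev embeddings in euclidian measure spaces*, arXiv:2303.01320.

[12] S. Kpotufe, *k-NN regression adapts to local intrinsic dimension*, in: Advances in Neural Information Processing Systems 24, 2011.

[13] R. R. Mettu and C. G. Plaxton, *The online median problem*, SIAM J. Comput. 32 (2003), 816–832.

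[14] Y. Meyer, *Wavelets and Operators*, Cambridge Univ. Press, 1992.

[15] J. Mourtada, T. Vaškevičius and N. Zhivotovskiy, *Distribution-free robust linear regression*, Math. Stat. Learn. 4 (2021), 253–292; theorem numbering as in arXiv:2102.12919.

[16] W. Popiński, *On orthogonal series estimation of bounded regression functions*, Appl. Math. (Warsaw) 28 (2001), 257–270.

[17] D. Russo and B. Van Roy, *Eluder dimension and the sample complexity of optimistic exploration*, in: Advances in Neural Information Processing Systems 26, 2013.

[18] J. Schmidt-Hieber and P. Zamolodtchikov, *Local convergence rates of the nonparametric least squares estimator with applications to transfer learning*, arXiv:2204.05003.

[19] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton Univ. Press, 1970.

[20] C. J. Stone, *Optimal global rates of convergence for nonparametric regression*, Ann. Statist. 10 (1982), 1040–1053.

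[21] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
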